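# A Short Proof That Subtour Inequalities Define Facets of the Spanning Tree in Hypergraph Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polytope $\mathrm{STHGP}(n)$ is the convex hull of the spanning trees of the complete hypergraph on $n$ vertices. Warme [7] proved that the subtour inequality of a vertex set $S$ defines a facet of this polytope whenever $2 \le |S| < n$.

We give a short, self-contained proof of his theorem. It fixes one star and applies one exchange operation to it. The dimension of the polytope is a by-product of the argument. The same exchange proves Warme's companion theorem, that the non-negativity inequalities define facets for $n \ge 4$.

## 1 Introduction

A Steiner minimal tree for a set of terminals splits into *full* Steiner trees, which meet only at terminals. If each candidate full tree is represented by its set of terminals, then choosing the best combination is a minimum spanning tree problem in a hypergraph. Warme [7] solved this problem by branch-and-cut, using a hypergraph version of the subtour inequalities for graphs [5]. His central polyhedral result, Theorem 8.10 of [7], is that these inequalities define facets of $\mathrm{STHGP}(n)$. See [8] for a fuller account of his method, [3] for related relaxations, and [4] for the facets in the case of graphs.

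The proof in [7] has three stages. It first determines the dimension of the polytope (Lemma 8.2 and Theorem 8.3). It next compares coefficients of 2-edges in four cases, building a pair of trees for each (Lemma 8.8). It then treats larger edges in three further cases (Lemma 8.9). The non-negativity inequalities take two more lemmas, one of which separates $n=4$, $n=5$ and $n \ge 6$.

We keep Warme's idea of trading a hyperedge for 2-edges, but change the 2-edges that are used. He takes them from inside the hyperedge. We always take them from one fixed star, whose center may lie outside the hyperedge. The trade is then meaningful for 2-edges as well, where it is the familiar exchange along a fundamental cycle. One identity therefore replaces both Lemma 8.8 and Lemma 8.9, and the resulting bound makes the first stage unnecessary. We know of no earlier proof in this form.

The paper [7] also contains a proof, due to Queyranne, that the minimum spanning tree in hypergraph problem is NP-complete. A very short proof of this is already known. Section 3 records it for completeness, and we claim no improvement on it. Our contribution is Section 4, which does not depend on Section 3.

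## 2 Definitions

A *hypergraph* $H=(V,E)$ has a finite vertex set $V$ and a set $E$ of *edges*, each a subset of $V$ with at least two elements. We put $n=|V|$ and $m=|E|$. We write $uv$ for the 2-edge $\{u,v\}$, and $A-u$ for $A\setminus\{u\}$.

For $T\subseteq E$, the *incidence graph* $B(T)$ has the elements of $V$ and of $T$ as its nodes, and a link between $v \in V$ and $e\in T$ whenever $v\in e$. We call $T$ a *spanning tree* if $B(T)$ is a tree. Equivalently, $(V,T)$ is connected and has no cycle in the sense of Berge [1].

As in [3], we put $\rho(A)=\max(|A|-1,\,0)$ for $A \subseteq V$.

## 3 Minimum Spanning Tree in Hypergraph is NP-Complete

An instance of problem **MSTHG** [7] is a hypergraph $(V,E)$, integer edge weights, and a positive integer bound. The question is whether some $T\subseteq E$ has weight within the bound, connects $V$, and has no two distinct edges with more than one common vertex.

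**Theorem 3.1** ([7, Theorem 4.1]) *Problem MSTHG is NP-complete. It remains so if $T$ is required to be a spanning tree.*

The reduction below is credited to Thomassen in [2]. As we recall, it also appears in [8], credited to McCormick.

**Proof:** Both versions are clearly in NP. It is NP-complete to decide whether a family $\mathcal C$ of 3-subsets of a nonempty finite set $U$ contains a partition of $U$ [6]. Add a new vertex $r$ to $U$ and to every member of $\mathcal C$. Give each resulting edge weight 0, and take the bound to be 1.

A set of these edges connects $U\cup\{r\}$ exactly when its triples cover $U$. It satisfies the intersection condition exactly when its triples are disjoint. When both conditions hold it is a spanning tree, and every spanning tree satisfies both. □

## 4 Facets of STHGP(n)

After checking that the subtour inequalities are valid, we describe the exchange operation and deduce:

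1. the subtour inequalities define facets for $2\le |S|<n$, and the polytope has dimension $2^n-n-2$;
2. the non-negativity inequalities define facets for $n\ge4$.

### 4.1 Definitions

Let $n\ge2$, and let $E$ consist of all subsets of $V$ with at least two elements, so that $m=2^n-n-1$. Let $[e]\in\mathbb R^E$ be the unit vector of edge $e$. We identify a spanning tree $T$ with its incidence vector $\sum_{e\in T}[e]$. The convex hull of these vectors is $P=\mathrm{STHGP}(n)$.

The *subtour inequality* of a nonempty set $S\subseteq V$ is

$$\sum_{e\in E}\rho(e\cap S)\,x_e\;\le\;|S|-1. \tag{4.1}$$

This is constraint (5.4) of [7]. (In Section 8 of [7], its "max" is misprinted as "min".)

For a nonempty face $F$ of $P$, let $L$ be the linear span of the differences of points of $F$. Then $\dim F=\dim L$. We write $y\equiv z$ when $y-z\in L$. The face in question will be clear from the context.

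Given a vertex $r$, the *star* at $r$ is the spanning tree $R=\{rv : v\in V-r\}$. Its edges are called *spokes*.

### 4.2 Theoretical Results

**Theorem 4.1** *Inequality (4.1) is valid for $P$, and it holds with equality when $S=V$. In particular, $\dim P\le m-1$.*

**Proof:** Let $T$ be a spanning tree, and suppose that $k$ of its edges meet $S$. These edges and the vertices of $S$ induce a nonempty forest in $B(T)$, with $|S|+k$ nodes and $\sum_{e\in T}|e\cap S|$ links. Hence

$$\sum_{e\in T}|e\cap S|\;\le\;|S|+k-1,$$

with equality when $S=V$. Subtracting $k$ gives (4.1). The equation for $S=V$ has nonzero coefficients, so $P$ lies in a hyperplane. □

Both facet proofs use the following exchange.

**Lemma 4.2** *Let $R$ be the star at $r$. Let $u\in e\in E$, with $u=r$ if $r\in e$. Then*

$$R(e,u)=\bigl(R\setminus\{rv : v\in e-u\}\bigr)\cup\{e\}$$

*is a spanning tree. For any face that contains both $R$ and $R(e,u)$, we have*

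$$[e]\;\equiv\sum_{v\in e-u}[rv]. \tag{4.2}$$

**Proof:** The vertices of $e-u$ are leaves of $R$. Deleting them and their spokes leaves a star, possibly a single vertex, that meets $e$ only in $u$. Attaching $e$ at $u$ restores the deleted vertices and creates no cycle. The two sides of (4.2) differ by the vector $R(e,u)-R$. □

We can now prove the main theorem.

**Theorem 4.3** ([7, Theorems 8.10 and 8.3]) *Let $S\subseteq V$ with $2\le|S|<n$. Then (4.1) defines a facet of $\mathrm{STHGP}(n)$, and $\dim \mathrm{STHGP}(n)=2^n-n-2$.*

**Proof:** Let $F$ be the face defined by (4.1). A star centered outside $S$ makes the left side $0<|S|-1$, so $F\ne P$. Fix $r\in S$, and let $R$ be the star at $r$. It has $|S|-1$ spokes inside $S$, so $R\in F$.

Divide $V$ into three nonempty *layers*, in this order:

$$\{r\},\qquad S-r,\qquad V\setminus S.$$

Let $e$ be any edge, and let $u$ be any vertex of $e$ in the first layer that $e$ meets. Passing from $R$ to $R(e,u)$ subtracts $|(e-u)\cap S|$ from the left side of (4.1) and adds $\rho(e\cap S)$. These numbers are equal, because either $u\in S$ or $e\cap S=\emptyset$. Thus $R(e,u)\in F$, and (4.2) holds.

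So every unit vector is congruent to a sum of spokes. Moreover, if distinct vertices $u$ and $v$ lie in the same layer, then either may serve as the chosen vertex of the edge $uv$, and (4.2) gives

$$[ru]\equiv[uv]\equiv[rv].$$

Hence $\mathbb R^E/L$ is spanned by two vectors, namely one spoke into $S-r$ and one spoke into $V\setminus S$. It follows that

$$m-2\;\le\;\dim F\;<\;\dim P\;\le\;m-1.$$

Therefore $\dim F=m-2$ and $\dim P=m-1=2^n-n-2$. □

A set $S$ as in the theorem exists for every $n\ge3$. For $n=2$ the polytope is a single point, so the dimension formula holds for all $n\ge2$.

**Theorem 4.4** ([7, Theorem 8.7]) *Let $n\ge4$ and $f\in E$. Then $x_f\ge0$ defines a facet of $\mathrm{STHGP}(n)$.*

**Proof:** Let $F$ be the face on which $x_f=0$. Choose $r$ so that $f$ is not a spoke of the star $R$ at $r$: if $|f|=2$, take $r\notin f$, and otherwise take any $r$. Then $F$ contains $R$ and every tree $R(e,u)$ with $e\ne f$. It contains no tree $R(f,u)$, so $F\ne P$.

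By (4.2), every unit vector other than $[f]$ is congruent to a sum of spokes. Also, $[ru]\equiv[uv]\equiv[rv]$ for distinct $u,v\in V-r$ with $uv\ne f$. If $uv=f$, a fourth vertex $w\notin\{r,u,v\}$ gives $[ru]\equiv[rw]\equiv[rv]$. Thus all spokes are congruent, and $\mathbb R^E/L$ is spanned by $[f]$ and one spoke. Again $m-2\le\dim F<\dim P\le m-1$. □

## 5 Conclusions

The dimension of $\mathrm{STHGP}(n)$ and both classes of facets established in [7] follow from the single identity (4.2). The only trees needed are stars and the trees one exchange away from a fixed star.

The exchange that brings in an edge $e$ uses only $e$ and 2-edges. The proofs therefore apply unchanged to the spanning tree polytope of any hypergraph that contains all 2-edges, with the same restrictions on $S$ and $n$, and with the dimension read as $|E|-1$. This includes the hypergraph of all edges of size at most $k$, for each $k\ge2$.
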